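# A Weyl Law for the Empirical Distribution Function of a Geometrically Ergodic Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical distribution function of a geometrically ergodic Markov chain has a Gaussian limit in $L_2(\mu)$. We study the eigenvalues $\lambda_k$ of its covariance operator. If the stationary law is continuous and not singular to $\mu$, they are always of exact order $k^{-2}$. If the atoms of the transition kernel lie on countably many monotone curves, then $k^2\lambda_k$ converges, and we compute the limit. For atomless kernels it is the same as under independent sampling. Without the condition on the atoms, the limit need not exist. As a corollary we obtain the exact almost sure lower envelope of the simulation error.

*Keywords:* Markov chains, covariance operator, Weyl law, small ball probabilities

## 1. Introduction

Suppose that a geometrically ergodic Markov chain on $\mathbb R$ is simulated in order to compute the distribution function $F$ of its stationary law $\nu$. Let $F_n$ be the empirical distribution function of the first $n$ draws. Stachurski [11] shows that, for any probability measure $\mu$ and any starting point, $\sqrt n(F_n-F)$ converges in law in $L_2(\mu)$ to a Gaussian $N(0,C)$. The limit law of the error $\sqrt n\|F_n-F\|$ is therefore determined by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $C$. For independent draws and continuous $F$, Krein's formula for the vibrating string [8] gives

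$$\pi^2k^2\lambda_k\to W^2,\qquad W=\int\sqrt{d\mu\,d\nu}.\tag{1}$$

This paper asks what serial dependence does to (1). The answer is that it acts only through the atoms of the transition probabilities. With no atoms, (1) holds unchanged, however strongly correlated the chain is. Exact returns to a previous state raise the constant. Jumps along other monotone curves lower it, and the integrand in (1) becomes a diagonal entry of the square root of a matrix, in general an infinite one. More irregular jumps can destroy the limit, but never the order $k^{-2}$. We also extend to Markov chains the Chung-type law of the iterated logarithm that Mogul'skii [9] proved for independent draws.

We have not found this question in the literature. The closest work is the spectral theory of Gaussian covariances surveyed by Nazarov and Petrova [10], which builds on Birman and Solomyak [3]. Standard perturbation arguments from that theory give (1) when the transition operator is compact on $L_2(\nu)$. We assume no compactness, transition density, reversibility or $L_2$ spectral gap. Weyl laws for some arithmetical matrices, related to the special jumps $x\mapsto jx \bmod 1$, are due to Hilberdink and Pushnitski [7].

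Our proofs borrow the step function approximations of [3] and the idea behind Wiener's lemma on the atoms of a measure. They also borrow the device of attaching a matrix to each orbit from the theory of operators with shifts [1].

## 2. Set Up

Let $P$ be a stochastic kernel on $\mathbb R$ with stationary law $\nu$. Throughout, $F$ is continuous and $P$ is geometrically ergodic in the sense of [11]. Thus there are a measurable function $V$, which we may take to be at least $1$, and constants $R<\infty$ and $\alpha\in(0,1)$ with

$$\nu(V)<\infty,\qquad \sup_B|P^t(x,B)-\nu(B)|\le R\alpha^tV(x)\quad(x\in\mathbb R,\ t\ge1).\tag{2}$$

Let $(X_t)_{t\in\mathbb Z}$ be the stationary chain. The operator $C$ on $L_2(\mu)$ has kernel

$$c(y,z)=\sum_{t\in\mathbb Z}\operatorname{Cov}(\mathbb 1\{X_0\le y\},\mathbb 1\{X_t\le z\}).\tag{3}$$

We write $w$ for the density with respect to $\nu$ of the absolutely continuous part of $\mu$.

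The singular values of a compact operator $Z$, padded with zeros, are $s_1(Z)\ge s_2(Z)\ge\cdots$. They satisfy Ky Fan's inequality $s_{k+j-1}(Z+Z')\le s_k(Z)+s_j(Z')$. For a positive trace class operator $T$ and $h>0$, put $\Psi_h(T):=2h\operatorname{tr}[T(T+h^2)^{-1}]$. Apply Karamata's Tauberian theorem for Stieltjes transforms [2, theorem 1.7.4] to the counting function of the numbers $1/s_k(T)$. It states that, for $W\ge0$,

$$\lim_{h\downarrow0}\Psi_h(T)=W\iff\lim_{k\to\infty}\pi^2k^2s_k(T)=W^2.\tag{4}$$

Since inversion reverses the operator order, positive trace class operators also satisfy

$$\Psi_h(T)\le\Psi_h(T+T')\le\Psi_h(T)+\Psi_h(T').\tag{5}$$

If $M$ is a positive semidefinite matrix indexed by a finite set $S\ni x$, then diagonalization gives

$$M^{1/2}(x,x)=\frac1\pi\int_{\mathbb R}[M(M+\xi^2)^{-1}](x,x)\,d\xi=\frac1\pi\int_{\mathbb R}\min_{u\in\mathbb R^S}\Big\{\frac{\langle u,Mu\rangle}{\xi^2}+\|u-\delta_x\|^2\Big\}d\xi.\tag{6}$$

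For a countable matrix $M$ whose finite sections $M_S$ are positive semidefinite, we define

$$\sqrt M(x,x):=\inf_{S\ni x\text{ finite}}(M_S)^{1/2}(x,x).$$

By (6), this is a decreasing limit as $S$ exhausts the index set, and it is increasing in $M$. For bounded $M$ it is an entry of the usual square root.

## 3. Main Results

Let $r(x)$ be the probability that the chain started at $x$ ever returns exactly to $x$. Define

$$\kappa(x):=\frac{1+r(x)}{1-r(x)}=1+2\sum_{t\ge1}P^t(x,\{x\}),\qquad W_*:=\int\sqrt{w\kappa}\,d\nu.\tag{7}$$

Since $\nu$ has no atoms, (2) bounds $\kappa$ by a multiple of $V$, so $W_*<\infty$. Our first result needs no further assumptions.

**Theorem 3.1.** *We have $\lambda_k=O(k^{-2})$ and*

$$\limsup_{k\to\infty}\ \pi^2k\sum_{j>k}\lambda_j\le W_*^2.$$

*Moreover, $\liminf k^2\lambda_k>0$ if and only if $\mu$ and $\nu$ are not mutually singular.*

In particular, if the sample has no ties, then dependence cannot make the tail of the spectrum asymptotically heavier than in (1). For an exact constant we use the following condition.

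**Assumption 3.1.** There are countably many monotone functions $\phi_i$, defined on Borel sets $D_i\subset\mathbb R$, such that for $\nu$-almost every $x$ each atom of $P(x,\cdot)$ is one of the points $\phi_i(x)$.

Given a set $\mathbb X\subset\mathbb R$, join $y,z\in\mathbb X$ by an undirected edge when $P(y,\{z\})>0$. Let $[x]$ be the connected component of $x$. The next lemma provides weights $m_x(y)$ on $[x]$, to be read as $\nu(dy)/\nu(dx)$. They form the Radon–Nikodym cocycle of Feldman and Moore [6].

**Lemma 3.1.** *Under assumption 3.1, there is a Borel set $\mathbb X$ with $\nu(\mathbb X)=1$ and the following properties.*

*(i) The set $\{(x,y):x\in\mathbb X,\ y\in[x]\}$ is the disjoint union of the graphs of countably many strictly monotone Borel maps $\psi_j$. These maps and their inverses preserve $\nu$-null sets.*

*(ii) There are measurable weights $m_x(y)>0$, $y\in[x]$, with $m_x(z)=m_x(y)m_y(z)$ and*

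$$\nu(\psi(B))=\int_Bm_x(\psi(x))\,\nu(dx)\tag{8}$$

*for $\psi=\psi_j^{\pm1}$ and every Borel subset $B$ of its domain.*

*(iii) For $y\in[x]$ and $t\geq 1$, all atoms of $P^t(y,\cdot)$ lie in $[x]$. The matrix $Q_x(y,z):=P(y,\{z\})\sqrt{m_x(y)/m_x(z)}$ has powers $Q_x^t(y,z)=P^t(y,\{z\})\sqrt{m_x(y)/m_x(z)}$. For $u,u'\in\ell_2([x])$,*

$$|\langle u,Q_x^tu'\rangle|\le\Big(\sum_yu(y)^2P^t(y,[x])\Big)^{1/2}\|u'\|.\tag{9}$$

*(iv) The matrix $\Gamma_x:=I+\sum_{t\ge1}(Q_x^t+Q_x^{*t})$ has finite entries and positive semidefinite finite sections.*

*Proof.* Restrict $\phi_i$ to the set where $P(x,\{\phi_i(x)\})>0$. By stationarity, preimages of null sets under $\phi_i$ are then null. A monotone function takes only countably many values more than once, so $\phi_i$ becomes injective when a null set is deleted from $D_i$. Delete also a null set carrying the singular part of the measure $B\mapsto\nu(\phi_i(B))$. Now both $\phi_i$ and $\phi_i^{-1}$ preserve null sets.

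Call a finite composition of the maps $\phi_i^{\pm1}$, including the identity, a *word*. Given a null set $E$, add to it its images under all words and the set $\{x:P(x,E)>0\}$. Repeating this countably often gives a null set whose complement is absorbing and invariant under words. By *discarding* $E$ we mean passing to this complement.

Discard the sets deleted above and the exceptional set in assumption 3.1. Then $[x]$ is the set of images of $x$ under words. Trimming the domains of the words gives (i).

For a word $\psi$, the measure $B\mapsto\nu(\psi(B))$ has a positive density with respect to $\nu$. These densities satisfy the chain rule almost everywhere. Two of them agree almost everywhere on the set where the words agree. Discarding countably many null sets gives (ii).

For each $z$, only countably many $y\in\mathbb X$ have $P(y,\{z\})>0$. As $\mathbb X$ is absorbing,

$$P^{t+1}(x,\{z\})=\sum_yP^t(x,\{y\})P(y,\{z\})\qquad(x\in\mathbb X).$$

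This proves the first two claims in (iii). Summing (8) over the $\psi_j$ gives

$$\int_B\sum_{y\in[z]}m_z(y)P^t(y,\{z\})\,\nu(dz)=\int\sum_{z\in B}P^t(y,\{z\})\,\nu(dy)\le\nu(B).$$

After a further discard we thus have $\sum_ym_x(y)P^t(y,\{z\})\le m_x(z)$ everywhere. The Cauchy–Schwarz inequality now gives (9).

The entries of $\Gamma_x$ are finite by (2). By (9), $Q:=Q_x$ is a contraction. Hence, for $0<\theta<1$,

$$I+\sum_{t\ge1}\theta^t(Q^t+Q^{*t})=(I-\theta Q^*)^{-1}(I-\theta^2Q^*Q)(I-\theta Q)^{-1}\ge0.$$

Letting $\theta\uparrow1$ proves (iv). ∎

The constant in our main theorem is

$$W:=\int\sqrt{A_x}(x,x)\,\nu(dx),\qquad A_x(y,z):=m_x(y)\sqrt{w(y)}\;\Gamma_x(y,z)\;m_x(z)\sqrt{w(z)}.\tag{10}$$

It involves only $\mu$, $\nu$ and the atoms of $P$.

**Theorem 3.2.** *If assumption 3.1 holds, then*

$$\lim_{k\to\infty}\pi^2k^2\lambda_k=W^2.$$

*We have $W\le W_*$, with equality if $P(x,\cdot)$ has no atom other than $x$ for $\nu$-almost every $x$. When $w>0$ almost everywhere, this condition is also necessary for equality.*

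**Corollary 3.1.** *Let assumption 3.1 hold, and suppose that $\mu$ and $\nu$ are not mutually singular. If $Z$ has law $N(0,C)$, then $\varepsilon^2\log\mathbb P\{\|Z\|\le\varepsilon\}\to-W^2/8$ as $\varepsilon\downarrow0$. For the chain started at any point,*

$$\liminf_{n\to\infty}\sqrt{n\log\log n}\,\|F_n-F\|=\frac W{\sqrt8}\quad\text{almost surely}.$$

Assumption 3.1 cannot be dropped, nor replaced by faster mixing.

**Proposition 3.1.** *Let $\mu=\nu$ be uniform on $[0,1]$. There is a kernel with $P^2(x,\cdot)=\nu$ for all $x$ such that both $1$ and $(2+\sqrt3)/4$ are limit points of $\pi^2k^2\lambda_k$.*

### 3.1. Examples

Take $\mu=\nu$, so that $n\|F_n-F\|^2$ is the Cramér–von Mises statistic. The standing assumptions of section 2 remain in force.

If $P(x,\cdot)$ is atomless, as when $X_{t+1}=g(X_t)+\zeta_{t+1}$ with continuously distributed shocks, then $W=1$. The lower envelope of the error is exactly that of independent sampling, even if the mean squared error is far larger.

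For a Metropolis–Hastings chain with atomless proposals, $r(x)$ is the rejection probability at $x$, and

$$W=\int\sqrt{\frac{1+r}{1-r}}\,d\nu.$$

Assumption 3.1 also covers models in which $X_{t+1}=g(X_t,\zeta_{t+1})$, with discrete shocks and $g$ piecewise monotone in the state, apart from occasional restarts from an atomless law. For an explicit case, let $X_{t+1}=X_t+a\bmod1$ with probability $\theta<1$, where $a$ is irrational, and let $X_{t+1}$ be uniform otherwise. Then $[x]$ is a copy of $\mathbb Z$, $m_x\equiv1$ and $A_x=(\theta^{|i-j|})$. Hence

$$W=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{1-\theta^2}{1-2\theta\cos u+\theta^2}\Big)^{1/2}du.$$

This tends to zero as $\theta\uparrow1$, so the lower bound in theorem 3.1 must depend on the chain.

## 4. Proofs

### 4.1. A reduction

We first change coordinates. Let $\rho:=(\mu+V\nu)/(1+\nu(V))$, with distribution function $H$ and quantile function $H^{-1}$. Put $p:=(d\nu/d\rho)\circ H^{-1}$ and $q:=(d\mu/d\rho)\circ H^{-1}$.

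For $\nu$-almost every $x$ we have $\rho(\{x\})=0$ and $H^{-1}(H(x))=x$. So $H$ is strictly increasing on a set of full $\nu$-measure, and $(H(X_t))$ is a relabelled copy of the chain, with stationary density $p$. The map $g\mapsto g\circ H^{-1}$ is an isometry of $L_2(\mu)$ into $L_2(q\,dx)$. For the same $x$, it sends $\mathbb 1\{x\le\cdot\}$ to $\mathbb 1\{H(x)\le\cdot\}$.

The relabelling therefore preserves the $\lambda_k$, as well as $W_*$, $W$, assumption 3.1 and, almost everywhere, (2). From now on we assume that the state space lies in $[0,1]$ and that

$$\nu=p\,dx,\qquad\mu=q\,dx,\qquad pV\text{ and }q\text{ are bounded}.$$

Then $w=q/p$. Operators below act on $L_2[0,1]$, and bounded functions act by multiplication.

For $t\ge1$, the Cauchy–Schwarz inequality for the measure $\nu(dx)\,|P^t(x,\cdot)-\nu|(dy)$ gives a variant of Viennet's inequality [12]:

$$|\operatorname{Cov}(f(X_0),g(X_t))|\le\big(2R\alpha^t\nu(Vf^2)\big)^{1/2}\big(2\nu(g^2)\big)^{1/2}\le\text{const}\cdot\alpha^{t/2}\|f\|\|g\|.\tag{11}$$

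Hence $\langle f,\Sigma g\rangle:=\sum_{t\in\mathbb Z}\operatorname{Cov}(f(X_0),g(X_t))$ defines a bounded operator. It is positive, because $\langle f,\Sigma f\rangle$ is a limit of variances. Set

$$b:=\sqrt q,\qquad Jf(x):=\int_x^1f,\qquad K:=b\Sigma b,\qquad T:=J^*KJ.$$

**Lemma 4.1.** *The quantities $\liminf k^2s_k$, $\limsup k^2s_k$ and $\limsup k\sum_{j>k}s_j$ are finite, and are the same for $C$ and $T$.*

*Proof.* They are finite for $T$, since $s_k(J)=O(1/k)$. Under the isometry $g\mapsto bg$, the operator $C$ has the nonzero eigenvalues of $Z^*Z$, where $Z:=\Sigma^{1/2}Jb$. Also $T=Z'^*Z'$, where $Z':=\Sigma^{1/2}bJ$. We claim that $s_k(Jb-bJ)=o(1/k)$.

Let $a$ be a bounded function, and cut $[0,1]$ into $k$ equal intervals. The kernel of $Ja$ is $\mathbb 1\{x\le y\}a(y)$. Its part with $x$ and $y$ in different intervals has rank at most $k$. The rest has squared Hilbert–Schmidt norm at most $\|a\|_2^2/k$. Thus $s_{2k}(Ja)\le\|a\|_2/k$, and the same holds for $aJ$.

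If $b_0$ is a step function, then $Jb_0-b_0J$ has finite rank. Taking $a=b-b_0$, we get $\limsup k\,s_k(Jb-bJ)\le8\|b-b_0\|_2$, which proves the claim.

It follows that $s_k(Z-Z')=o(1/k)$. For the first two quantities, use Ky Fan's inequality in both directions with $j=\lceil\varepsilon k\rceil$, and let $\varepsilon\downarrow0$. For the third, note that $(\sum_{j>k}s_j(Z)^2)^{1/2}$ is the Hilbert–Schmidt distance from $Z$ to the operators of rank at most $k$. The triangle inequality then applies in the same way. ∎

### 4.2. Proof of theorem 3.1

By lemma 4.1 we may work with $T$, and $\lambda_k=O(k^{-2})$.

On an interval $[a,a+\ell]$, take the orthonormal cosine basis $(g_i)_{i\ge0}$, extended by zero. For $i\ge1$ we have $Jg_i=-(\ell/\pi i)e_i$, where $e_i(x)=\sqrt{2/\ell}\,\sin(\pi i(x-a)/\ell)$ on the interval and $e_i=0$ elsewhere.

By (2), the series $\eta:=\sum_{t\in\mathbb Z}(\mathcal L(X_0,X_t)-\nu\otimes\nu)$ converges in total variation, where $\mathcal L$ denotes the law. The restriction of $\eta$ to the diagonal is $\kappa\,d\nu$. For bounded $f$,

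$$\langle f,Kf\rangle=\iint(bf)(x)(bf)(y)\,\eta(dx,dy).$$

The averages $n^{-1}\sum_{i\le n}e_i(x)e_i(y)$ converge boundedly to $\ell^{-1}\mathbb 1\{a<x=y<a+\ell\}$. Writing $\chi:=pq\kappa$, we obtain

$$\frac1n\sum_{i=1}^n\langle e_i,Ke_i\rangle\to\bar\chi:=\frac1\ell\int_a^{a+\ell}\chi.\tag{12}$$

Partial summation now gives $n\sum_{i\ge n}\langle g_i,Tg_i\rangle\to\ell^2\bar\chi/\pi^2$.

Cut $[0,1]$ into dyadic intervals of length $\ell$, on which $\chi$ has averages $\bar\chi_j$. Choose $\omega_j>0$ with sum one. On the $j$-th interval, select the first $\lfloor\omega_jk\rfloor$ basis functions. The sum $\sum_{i>k}s_i(T)$ is at most the sum of $\langle g,Tg\rangle$ over the unselected basis functions. Therefore

$$\limsup_k\ \pi^2k\sum_{i>k}s_i(T)\le\inf_\omega\sum_j\frac{\ell^2\bar\chi_j}{\omega_j}=\Big(\sum_j\ell\sqrt{\bar\chi_j}\Big)^2.$$

As $\ell\downarrow0$, the right-hand side tends to $(\int\sqrt\chi)^2=W_*^2$.

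If $\mu$ and $\nu$ are mutually singular, then $pq=0$, so $T=0$ and $k^2\lambda_k\to0$. Otherwise, apply (12) to the whole of $[0,1]$, where $\bar\chi>0$. For large $n$, the compression of $K$ to the span of $e_1,\dots,e_n$ has trace at least $3n\bar\chi/4$. Hence at least $n\bar\chi/(4\|K\|)$ of its eigenvalues are at least $\bar\chi/2$. On a subspace of the span of $g_1,\dots,g_n$ of at least that dimension,

$$\langle g,Tg\rangle\ge\frac{\bar\chi}2\|Jg\|^2\ge\frac{\bar\chi}{2\pi^2n^2}\|g\|^2.$$

The min-max principle yields $\liminf k^2s_k(T)>0$. ∎

### 4.3. Proof of theorem 3.2

We expand $\Psi_h$ in traces of products of $K$ with the smoothing operator

$$B_h:=JJ^*(JJ^*+h^2)^{-1}.$$

These traces measure returns of a slightly perturbed chain to its starting point. As $h\downarrow0$, only closed loops of atoms contribute.

We have $0\le B_h\le I$. The operator $JJ^*$ inverts $-d^2/dx^2$ with boundary conditions $f'(0)=f(1)=0$. So $B_h$ has a uniformly bounded cosine eigenbasis and the symmetric kernel

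$$B_h(y,z)=\frac{\cosh(y/h)\sinh((1-z)/h)}{h\cosh(1/h)}\qquad(0\le y\le z\le1),$$

which we extend by zero. From this formula,

$$0\le hB_h(y,z)\le e^{-|y-z|/h},\qquad\int B_h(y,z)\,dz\le1,\qquad h\operatorname{tr}B_h\le1.\tag{13}$$

Moreover, if $0<y<1$ and $u_h\to u$, then

$$hB_h(y+hu_h,\,y+h\,\cdot)\to\tfrac12e^{-|u-\cdot|}\quad\text{in }L_1(\mathbb R)\text{ and uniformly}.\tag{14}$$

We may assume that $p>0$ on $\mathbb X$, and that $p=0$ elsewhere. For $x\in\mathbb X$ and $y\in[x]$, put

$$d_x(y):=m_x(y)p(x)/p(y).$$

For the remaining $x\in[0,1]$, put $[x]:=\{x\}$ and $d_x(x):=1$.

Each $\psi=\psi_j^{\pm1}$ extends to a monotone map of $[0,1]$ into itself, which is differentiable almost everywhere. Comparing (8) with the change of variables formula gives $|\psi'(x)|=d_x(\psi(x))$ for almost every $x$ in the domain of $\psi$.

Next we attach to certain operators $L$ a matrix $\hat L_x$ on $[x]$, called the *symbol*. The symbol of $I$ is $I$, and the symbol of an adjoint is the transpose. Write $K=K_0+\sum_{t\ge1}(K_t+K_t^*)$, where

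$$K_tf(x):=p(x)b(x)\int b(y)f(y)\,[P^t(x,dy)-\nu(dy)].$$

For $x\in\mathbb X$, set

$$\hat K_{t,x}:=\sqrt{pq}\;Q_x^t\,\sqrt{pq},\qquad\hat K_x:=\sqrt{pq}\;\Gamma_x\sqrt{pq},$$

with $\sqrt{pq}$ acting as a diagonal matrix. For $x\notin\mathbb X$, both symbols are zero.

By (11), $\|K_t\|=O(\alpha^{t/2})$. Since $[x]$ is countable, (2) gives $P^t(y,[x])\le R\alpha^tV(y)$. As $pqV$ is bounded, (9) then gives $\|\hat K_{t,x}\|=O(\alpha^{t/2})$, uniformly over almost all $x$.

Finally, let $\beta=\beta_{x,\xi}$ be the diagonal matrix $d_x^2/(d_x^2+\xi^2)$ on $[x]$.

**Lemma 4.2.** *If $L_1,\dots,L_n$ are linear combinations of $I$ and $K$, with the corresponding symbols, then*

$$\lim_{h\downarrow0}2h\operatorname{tr}(L_1B_h\cdots L_nB_h)=\frac1\pi\int_0^1\!\!\int_{\mathbb R}(\hat L_{1,x}\beta\cdots\hat L_{n,x}\beta)(x,x)\,d\xi\,dx.\tag{15}$$

*Proof. Step 1: shifts.* A *shift* is an operator $Lf(y)=a(y)f(\varphi(y))$ with the following properties:

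- $\varphi$ is the identity of $[0,1]$ or one of the maps $\psi_j^{\pm1}$;
- $a$ is nonnegative, bounded, and zero off the domain of $\varphi$;
- $|\varphi'|$ and $1/|\varphi'|$ are bounded on $\{a>0\}$.

Its symbol is $a(y)\sqrt{d_x(y)/d_x(z)}\,\mathbb 1\{z=\varphi(y)\}$. By a change of variables, the adjoint of a shift is a shift with the transposed symbol. We first prove (15) for shifts $L_j=(a_j,\varphi_j)$.

Fix $x$ such that each $y\in[x]$ lies in $(0,1)$, is a Lebesgue point of every $a_j$, and satisfies $|\varphi_j'(y)|=d_y(\varphi_j(y))$ whenever $a_j(y)>0$. By lemma 3.1(i), almost every $x$ qualifies.

Let $f_j(z)$ be the kernel of $L_1B_h\cdots L_jB_h$ at $(x,z)$. That is,

$$f_1(z)=a_1(x)B_h(\varphi_1(x),z),\qquad f_j(z)=\int f_{j-1}(y)a_j(y)B_h(\varphi_j(y),z)\,dy.$$

By (13), both $\int f_j$ and $hf_j$ are at most $\prod_{i\le j}\|a_i\|_\infty$.

Put $y_0:=x$ and $y_j:=\varphi_j(y_{j-1})$, and suppose first that all the numbers $a_j(y_{j-1})$ are positive. Let $\zeta_1,\zeta_2,\dots$ be independent with density $\frac12e^{-|u|}$. Let $G_j$ be the density of $Y_j$, where $Y_0:=0$ and $Y_j:=\varphi_j'(y_{j-1})Y_{j-1}+\zeta_j$. We claim that

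$$hf_j(y_j+h\,\cdot)\to G_j\prod_{i\le j}a_i(y_{i-1})\quad\text{in }L_1(\mathbb R)\text{ and uniformly}.\tag{16}$$

For $j=1$ this is (14). For $j>1$, write $y=y_{j-1}$, so that

$$hf_j(y_j+hu')=\int\big[hf_{j-1}(y+hu)\,a_j(y+hu)\big]\ hB_h(\varphi_j(y+hu),\,y_j+hu')\,du.$$

By induction and the Lebesgue point property, the bracket converges in $L_1(du)$ to $G_{j-1}\prod_{i\le j}a_i(y_{i-1})$. As a function of $u'$, the last factor has $L_1$ norm and supremum at most one. By (14), it converges in both norms to $\frac12e^{-|u'-\varphi_j'(y)u|}$ for each $u$. Dominated convergence gives (16).

If instead some $a_j(y_{j-1})$ vanishes, consider the first such $j$. Either $j=1$ and $f_1=0$, or the bracket tends to zero in $L_1$. In both cases $hf_n\to0$ uniformly.

The density $G_n$ vanishes at infinity. Hence $hf_n(x)\to0$ unless all the weights are positive and $y_n=x$. In that case $Y_n=\sum_j\pm\zeta_j/d_x(y_j)$, and Fourier inversion for $G_n(0)$ gives

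$$2hf_n(x)\to\frac1\pi\int_{\mathbb R}\prod_{j=1}^n\frac{a_j(y_{j-1})}{1+\xi^2/d_x(y_j)^2}\,d\xi.$$

The square roots in the symbols cancel around a closed loop. So in every case the limit of $2hf_n(x)$ is the inner integral in (15), including the factor $1/\pi$.

The trace in (15) is the integral of $f_n(x)$ over $x$. For $n\ge2$ this holds because the factors $L_jB_h$ are Hilbert–Schmidt, and for $n=1$ it follows from the eigenfunction expansion of $B_h$. Bounded convergence completes the step.

*Step 2: the diffuse part.* Define

$$\|L\|_*:=\limsup_{h\downarrow0}\,h\|B_h^{1/2}LB_h^{1/2}\|_1,$$

where $\|\cdot\|_1$ is the trace norm. Then $\|L^*\|_*=\|L\|_*$ and, for each $i$,

$$\limsup_{h\downarrow0}|h\operatorname{tr}(L_1B_h\cdots L_nB_h)|\le\|L_i\|_*\prod_{j\ne i}\|L_j\|.\tag{17}$$

Suppose that $Lf(x)=\int f(y)\,\ell(x,dy)$ is a bounded operator, and that the signed measures $\ell(x,\cdot)$ have uniformly bounded variation. Since $h\operatorname{tr}B_h\le1$, the eigenfunction expansion of $B_h$ gives

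$$\big(h\|B_h^{1/2}LB_h^{1/2}\|_1\big)^2\le h\|LB_h^{1/2}\|_{HS}^2=\int_0^1\!\!\iint hB_h(y,z)\,\ell(x,dy)\,\ell(x,dz)\,dx.$$

By (13) and dominated convergence,

$$\|L\|_*^2\le\int_0^1\sum_y\ell(x,\{y\})^2\,dx.\tag{18}$$

Let $K_t^{(m)}$ be the operator that retains from the kernel of $K_t$ only the atoms at those points $\psi_j(x)$ with $j\le m$ and $1/m\le|\psi_j'(x)|\le m$. It is a finite sum of shifts. Its norm is at most $\|pq\|_\infty$, because $|K_t^{(m)}f|\le pb\,P^t(b|f|)$.

By lemma 3.1(iii) and (18), $\|K_t-K_t^{(m)}\|_*\to0$ as $m\to\infty$. The symbol of $K_t^{(m)}$ is nonnegative, and it increases entrywise to

$$p(y)b(y)P^t(y,\{z\})b(z)\sqrt{d_x(y)/d_x(z)}=\hat K_{t,x}(y,z).$$

Now use (17) on the left of (15) and monotone convergence on the right. This extends (15) to factors chosen from $I$, $K_t$ and $K_t^*$.

*Step 3: summation.* Both sides of (15) are multilinear. The expression on the left is bounded by $2\prod_j\|L_j\|$ for every $h$. Since $\beta\delta_x=(1+\xi^2)^{-1}\delta_x$, the right side is bounded by $\prod_j\operatorname{ess\,sup}_x\|\hat L_{j,x}\|$. The series for $K$ and $\hat K_x$ converge in these norms, and the lemma follows. ∎

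We can now prove the theorem. Multiplying $q$ by a constant multiplies $T$, $K$, $\hat K_x$ and $W^2$ by that constant. So we may assume that $\|K\|\le\frac12$ and $\|\hat K_x\|\le\frac12$.

Fix $0<\varepsilon<\frac12$, and put $K^\varepsilon:=K+\varepsilon I$ and $N:=I-K^\varepsilon$. Both $K$ and $\hat K_x$ are positive, the latter by lemma 3.1(iv). Hence $N$ and $\hat N_x$ have norm at most $1-\varepsilon$. From the factorization $K^\varepsilon JJ^*+h^2=(I-NB_h)(JJ^*+h^2)$ we get

$$K^\varepsilon JJ^*(K^\varepsilon JJ^*+h^2)^{-1}=\sum_{n\ge0}K^\varepsilon B_h(NB_h)^n.\tag{19}$$

Take traces and multiply by $2h$. By cyclicity, the left side becomes $\Psi_h(J^*K^\varepsilon J)$. The $n$-th term on the right is bounded by $2(1-\varepsilon)^n$. Lemma 4.2 therefore gives

$$\lim_{h\downarrow0}\Psi_h(J^*K^\varepsilon J)=\int_0^1v_\varepsilon(x)\,dx,\qquad v_\varepsilon(x):=\frac1\pi\int_{\mathbb R}\sum_{n\ge0}\big[\hat K^\varepsilon_x\beta(\hat N_x\beta)^n\big](x,x)\,d\xi.$$

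To identify $v_\varepsilon$, replace each matrix by its section on a finite set $S\ni x$, and write $M:=d_x\hat K_x^\varepsilon d_x$. The algebra in (19), with $d_x^2$ and $\xi$ in place of $JJ^*$ and $h$, sums the series to

$$d_x^{-1}M_S(M_S+\xi^2)^{-1}d_x.$$

By (6), the resulting integral is $(M_S)^{1/2}(x,x)$. As $S\uparrow[x]$, the sections of $\hat K^\varepsilon_x$, $\hat N_x$ and $\beta$ converge strongly, and the $n$-th term stays bounded by $(1-\varepsilon)^n/(1+\xi^2)$. Hence $v_\varepsilon(x)=\sqrt M(x,x)\le1$.

Now let $\varepsilon\downarrow0$. The infima over $\varepsilon$ and over $S$ commute, and $d_x\hat K_xd_x=p(x)^2A_x$ for $x\in\mathbb X$. Thus $v_\varepsilon(x)$ decreases to $p(x)\sqrt{A_x}(x,x)$ on $\mathbb X$, and to zero elsewhere. It follows that $\int v_\varepsilon\to W$. On the other hand, (5) and (13) give

$$0\le\Psi_h(J^*K^\varepsilon J)-\Psi_h(T)\le\Psi_h(\varepsilon J^*J)=2h\operatorname{tr}B_{h/\sqrt\varepsilon}\le2\sqrt\varepsilon.$$

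Therefore $\Psi_h(T)\to W$. By (4) and lemma 4.1, $\pi^2k^2\lambda_k\to W^2$.

It remains to compare $W$ with $W_*$. The section $S=\{x\}$ gives $\sqrt{A_x}(x,x)\le\sqrt{w(x)\kappa(x)}$, so $W\le W_*$. If there are no atoms off the diagonal, then almost every class is a singleton, and equality holds.

Conversely, suppose that $P(x,\{y\})>0$ for some $y\ne x$ with $w(x)w(y)>0$. The square root $U$ of the section of $A_x$ on $\{x,y\}$ is not diagonal, so $U(x,x)^2<U^2(x,x)=w(x)\kappa(x)$. If $w>0$ almost everywhere, then $w>0$ on almost every class. So $W<W_*$ whenever off-diagonal atoms occur for a set of $x$ of positive measure. ∎

### 4.4. Proof of corollary 3.1

Theorems 3.1 and 3.2 give $W>0$. Comparison with the product $\prod_k(1+u^2/\pi^2k^2)=\sinh(u)/u$ shows that

$$-\log\mathbb Ee^{-s\|Z\|^2}=\tfrac12\sum_k\log(1+2s\lambda_k)\sim W\sqrt{s/2}\qquad(s\to\infty).$$

De Bruijn's Tauberian theorem [2, theorem 4.12.9] states that, for $Y\ge0$ and $a>0$, we have $-\log\mathbb Ee^{-sY}\sim2\sqrt{as}$ if and only if $-\log\mathbb P\{Y\le y\}\sim a/y$ as $y\downarrow0$. Taking $a=W^2/8$ proves the first claim.

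For the second we use Dedecker, Merlevède and Rio [5, theorem 2.1]. Their result applies to any strictly stationary real sequence whose $\beta$-mixing coefficients are $O(t^{-1-\delta})$ for some $\delta>0$. On a suitable probability space, it provides a continuous centered Gaussian process $Z_t(y)$ with covariance $\min(s,t)\,c(y,z)$ such that, for some $\delta'>0$,

$$\sup_y|n(F_n-F)(y)-Z_n(y)|=O(n^{1/2-\delta'})\quad\text{almost surely}.$$

By (2), the stationary chain qualifies. Put $\sigma_t:=\sqrt{t/\log\log t}$. We show that $\liminf\|Z_n\|/\sigma_n=W/\sqrt8$ by the usual argument of Chung [4]. The first claim gives, for $a>0$,

$$\mathbb P\{\|Z_t\|\le a\sigma_t\}=(\log t)^{-W^2/(8a^2)+o(1)}.$$

Let $a<W/\sqrt8$, and take $t_j=\exp(j^\gamma)$ with $8a^2/W^2<\gamma<1$. The probabilities above are summable along $(t_j)$. Also $(t_{j+1}-t_j)/\sigma_{t_j}^2=O(j^{\gamma-1}\log j)$. Doob's inequality with a high moment and the Borel–Cantelli lemma then give

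$$\sup_{t_j\le t\le t_{j+1}}\|Z_t-Z_{t_j}\|=o(\sigma_{t_j})\quad\text{almost surely}.$$

Hence the lower limit is at least $a$.

Let $a>W/\sqrt8$, and take $t_j=j^j$. The events $\{\|Z_{t_j}-Z_{t_{j-1}}\|\le a\sigma_{t_j}\}$ are independent. By scaling, their probabilities are at least $\mathbb P\{\|Z_{t_j}\|\le a\sigma_{t_j}\}$, so infinitely many occur. Since $t_{j-1}/\sigma_{t_j}^2=O(j^{-1}\log j)$, we also have $\|Z_{t_{j-1}}\|=o(\sigma_{t_j})$ almost surely. Hence the lower limit is at most $a$.

This settles the stationary case. The event in the corollary is invariant under the time shift. Its probability $g(x)$ from the starting point $x$ therefore satisfies $g(x)=P^tg(x)\to\nu(g)=1$. ∎

### 4.5. Proof of proposition 3.1

Let $\nu_1$ and $\nu_2$ be uniform on $I_1=[0,\frac12)$ and $I_2=[\frac12,1]$. Their couplings $\gamma$ form a compact metrizable space under weak convergence. Write $\gamma(x,\cdot)$ for the conditional law on $I_2$ given $x\in I_1$, and define

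$$P_\gamma(x,\cdot):=\tfrac12\nu_1+\tfrac12\gamma(x,\cdot)\quad(x\in I_1),\qquad P_\gamma(x,\cdot):=\nu\quad(x\notin I_1).$$

Since $\nu_1P_\gamma=\nu$, the law $\nu$ is stationary and $P_\gamma^2(x,\cdot)=\nu$ for every $x$.

Only the terms with $|t|\le1$ remain in (3), and they depend on $\gamma$ through its distribution function. The marginals are atomless, so weak convergence of $\gamma$ implies bounded pointwise convergence of the kernel $c$. Thus $C$ is continuous in $\gamma$ for the Hilbert–Schmidt norm, and each $\lambda_k$ is continuous in $\gamma$.

Consider two families of couplings. If $\gamma$ has a density, then theorem 3.2 gives $\pi^2k^2\lambda_k\to1$. If $\gamma$ is carried by the graph of a piecewise translation from $I_1$ onto $I_2$, then almost every class has two points, and

$$A_x=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\pi^2k^2\lambda_k\to\Big(\frac{\sqrt{3/2}+\sqrt{1/2}}2\Big)^2=\frac{2+\sqrt3}4.$$

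Both families are dense. Indeed, given any coupling and a fine square grid, we can keep the marginals fixed while either spreading the mass of each square uniformly over it, or placing that mass on a segment of slope one inside it.

For $a\in\{1,(2+\sqrt3)/4\}$ and $m\ge1$, the set

$$\{\gamma:\ |\pi^2k^2\lambda_k-a|<1/m\text{ for some }k>m\}$$

is therefore open and dense. By Baire's theorem, some $\gamma$ belongs to all of these sets, and $P_\gamma$ has the required properties. ∎
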